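\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\east}{\mathsf{E}}
\newcommand{\west}{\mathsf{W}}

\title{Exact Equilibria for Many-Player Diffusion Games on Large Toroidal Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bulteau, Froese, and Talmon showed that the competitive diffusion game has a pure Nash equilibrium for any number of players on cycles, but none for three players on large grids. We prove that equilibria for many players do exist in two dimensions when there is no boundary. For an absolute constant $C$, the $n\times n$ toroidal grid has an exact pure Nash equilibrium for every number $k$ of players with $C\le k\le n^2/C$. No divisibility or parity condition is needed. The same holds for every rectangular or twisted torus with $N$ vertices and shortest period $m$, provided that $CN/m^2\le k\le N/C$. The proof rests on a criterion for Hotelling's location game: if equal Manhattan balls cover the plane and no three of them overlap, then their centers form an equilibrium. We also answer the closing question of Bulteau et al.\ by showing that every graph on at most $\lfloor 3k/2\rfloor+1$ vertices has an equilibrium for $k$ players. This is best possible for all $k\ge3$.
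\end{abstract}

\section{Introduction}

Competitive diffusion games, due to Alon et al.~\cite{AFPT}, describe rival firms that advertise by word of mouth. Each firm seeds one vertex of a network. The products then spread along the edges at equal speed, and a vertex reached by two products at once drops out. The basic question is on which networks, and for how many firms, there is a choice of seeds from which nobody wants to move.

Bulteau, Froese, and Talmon~\cite{BFT} began the systematic study of this question for more than two players. They found a sharp contrast between one and two dimensions. Paths have equilibria for every number of players other than three, and cycles have them for every number. Grids with both sides at least five have none for three players, and they conjectured the same for four players on large grids. This leaves open whether the obstacle is the second dimension or the boundary. On paths the only failure disappears when the two ends are joined. We therefore join the opposite sides of the grid, and we show that equilibria then exist for all numbers of players from a constant up to a constant fraction of the vertices.

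Symmetry does not give such a result. The players cannot be placed on a subgroup of the torus unless their number divides the number of vertices, and rounding a continuous equilibrium need not give an exact one. There is also an obstacle peculiar to diffusion. Two neighboring players at even distance lose their whole common frontier, so each player wants a parity different from that of her neighbors. In general these wishes cannot all be met. Our construction confines the conflicts to thin lines and pins those lines in place.

Section~\ref{sec:plane} treats the continuous plane, Section~\ref{sec:tori} proves the main theorem on toroidal grids, and Section~\ref{sec:general} deals with arbitrary graphs.

\subsection{Related Work}

Two-player diffusion games were analyzed on grids by Roshanbin~\cite{Ros} and by Etesami and Ba\c{s}ar~\cite{EB}, and on toroidal grids by Sukenari et al.~\cite{SHTM}. For more players, the closest work is~\cite{BFT}. Enomoto et al.~\cite{Eno} also treat paths and cycles, as well as graphs of small diameter. To our knowledge, equilibria on all large square tori were not known for any fixed number $k\ge3$ of players.

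In the related Voronoi games, tied vertices are shared. Feldmann et al.~\cite{FMM} studied them on transitive graphs, and Stylianou~\cite{Sty} characterized the four-player equilibria on hypercubes. Their continuous version is Hotelling's location game. Eaton and Lipsey~\cite{EL} described its equilibria in one dimension, and equilibria for sufficiently many firms exist on metric networks~\cite{FS}. In the plane, Okabe and Aoyagi~\cite{OA} and Knoblauch~\cite{Kno} proved that particular lattices are equilibria. Byrne et al.~\cite{BFKK} solved a sequential two-player location game on Manhattan rectangles, where ties of positive area matter as they do here.

\subsection{Our Results}

We first show that every cover of the plane by equal Manhattan balls, no three of which overlap, is an equilibrium of Hotelling's game (Theorem~\ref{thm:plane}).

Our main result (Theorem~\ref{thm:tori}) is that a toroidal grid with $N$ vertices and shortest period $m$ has a Nash equilibrium for every $k$ with $CN/m^2\le k\le N/C$. For the product of two cycles of lengths $m\le n$, this range is $Cn/m\le k\le mn/C$. The two inequalities say that a player's territory is small compared with the torus and large compared with a vertex. In particular, every fixed $k\ge C$ has an equilibrium on all sufficiently large square tori. The constant $C$ is absolute but large, and we do not compute it.

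Finally, we prove that $\lfloor 2n/3\rfloor$ or more players have an equilibrium on every $n$-vertex graph (Theorem~\ref{thm:general}). Together with an example from~\cite{BFT}, this determines for each $k\ge3$ the order of a smallest graph without an equilibrium.

\subsection{Preliminaries}

\paragraph*{Notation.}
A point of $\R^2$ is written $p=(x_p,y_p)$. We write $\norm{\cdot}$ for the maximum norm, $|\cdot|_2$ for the Euclidean norm, and $|S|$ for the area of $S$. All squares are axis-parallel, and $Q(c,s)$ is the open square with center $c$ and side $s$. East and north are the directions of increasing $x$ and $y$. All constants hidden by $O(\cdot)$ are absolute.

\paragraph*{Diffusion Game on Graphs.}
Each of $k$ players picks a vertex, her \emph{seed}, which receives her color at time $0$. A vertex picked more than once is removed. In every later step, an uncolored vertex that sees exactly one color among its neighbors takes that color, and one that sees several colors is removed. A player's \emph{payoff} is the final number of vertices of her color. A profile is a (pure) \emph{Nash equilibrium} if no player can raise her payoff by changing only her own seed.

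\paragraph*{Toroidal Grids.}
A \emph{toroidal grid} is the quotient of the infinite grid $\Z^2$ by a subgroup of finite index $N$, whose elements are the \emph{periods}. Its \emph{shortest period} $m$ is the least $\ell_1$-norm of a nonzero period.

We work in the rotated coordinates $(a,b)\mapsto(\frac{a-b}2,\frac{a+b}2)$. The infinite grid becomes
\[
\LL=\Z^2\cup(\Z+\tfrac12)^2,
\]
which has two vertices per unit area, and the graph distance becomes $2\norm{p-q}$. The vertices in $\Z^2$ have \emph{parity} $0$ and the others have parity $1$. The periods form a lattice $\Pi\subseteq\LL$ of covolume $N/2$. We lift the game to $\LL$, where each player seeds a whole coset of $\Pi$ with her color.

\section{The Plane}\label{sec:plane}

In Hotelling's game, each point of the plane is divided evenly among the nearest firms, and a firm's payoff is the area it serves. We measure distance in the maximum norm, which is the Manhattan metric up to rotation and scaling.

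\begin{theorem}\label{thm:plane}
Let $X$ be a locally finite family of firms and let $H>0$. Suppose that the closures of the squares $Q(p,H)$, $p\in X$, cover the plane and that no point lies in three of the open squares. Then no firm can raise its payoff by relocating.
\end{theorem}

On a line, the hypothesis says that every gap is at most $H$ and that any two consecutive gaps add up to at least $H$. This is the equilibrium condition of Eaton and Lipsey~\cite{EL}.

We bound what a firm at $z$ can win against a locally finite family $Y$, separately inside and outside its own square. Put $Q_q=Q(q,H)$. For $q\in Y$, let $f_q(c)=1$ if $\norm{c-q}<\norm{c-z}$ and $f_q(c)=0$ if $\norm{c-q}>\norm{c-z}$. For ties we allow two rules.
\begin{itemize}
\item The \emph{even rule} sets $f_q(c)=\frac12$.
\item The \emph{mirror rule}, needed in Section~\ref{sec:tori}, sets $f_q(c)=1$ if $|c-q|_2<|c-z|_2$ and $f_q(c)=0$ otherwise. With this rule we assume that $z\notin Y$ and that no two points of $Y$ at distance at most $H$ share a coordinate.
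\end{itemize}
Let $A_{\rm in}$ and $A_{\rm out}$ be the integrals of $1-\max_q f_q$ over $Q_z$ and over its complement.

\begin{lemma}\label{lem:in}
Under either rule,
\[
A_{\rm in}\le H^2-\frac12\sum_{q\in Y}|Q_z\cap Q_q|+\frac12\sum_{\{q,q'\}\subseteq Y}|Q_z\cap Q_q\cap Q_{q'}|.
\]
Suppose that for some pair $q,q'$ and some $\delta>0$, the bounding box of $z,q,q'$ has both sides at most $H-\delta$, and $y_z$ lies strictly between $y_q$ and $y_{q'}$. Then the bound improves by $\delta^2/4$.
\end{lemma}

\begin{proof}
We integrate the inequality
\[
\max_q f_q\ge\sum_q f_q-\sum_{\{q,q'\}}\min\{f_q,f_{q'}\}
\]
over $Q_z$. The function $f_q$ vanishes on $Q_z\setminus Q_q$. The point reflection exchanging $z$ and $q$ preserves $Q_z\cap Q_q$ and turns $f_q$ into $1-f_q$ almost everywhere. Hence $f_q$ has integral $\frac12|Q_z\cap Q_q|$.

Now fix a pair, and let the bounding box of $z,q,q'$ have width $a$ and height $b$. For $c\in Q_z$, let $S$ be the closed square with center $c$ and side $s=2\norm{c-z}<H$. It has $z$ on its boundary. If $\min\{f_q,f_{q'}\}$ is positive at $c$, then $S$ contains the box. We may thus assume $\max\{a,b\}<H$. Put
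\[
I_a=\frac12\int_{\max\{a,b\}}^H(s-a)\,ds,\qquad I_b=\frac12\int_{\max\{a,b\}}^H(s-b)\,ds.
\]
If $z$ is on the west side of $S$, then it is on the west side of the box, $x_c=x_z+s/2$, and $y_c$ is confined to an interval of length $s-b$. These points $c$ have area at most $I_b$. The same holds for the east side. If $a>0$, at most one of the two sides occurs. If $a=0$, the even rule is in force and $q$ is on the boundary of $S$, so $f_q(c)=\frac12$. In both cases the west and east sides together contribute at most $I_b$. Likewise, the north and south sides contribute at most $I_a$. The first claim follows from
\[
I_a+I_b=\tfrac12(H-a)(H-b)=\tfrac12|Q_z\cap Q_q\cap Q_{q'}|.
\]
Under the additional hypothesis, the north and south sides do not occur, which saves $I_a\ge\delta^2/4$.
\end{proof}

Outside $Q_z$ we use a map that doubles areas.

\begin{lemma}\label{lem:out}
Under either rule, there is a set $K$ of area at least $2A_{\rm out}$ with the following property. Every $c'\in K$ is the midpoint of a side of a square $Q(c,t)$ such that $t=\norm{c'-z}-H/2>0$ and $Q(c,H+t)$ contains no point of $Y$. In particular, $K$ is disjoint from $Q_z$ and from every $Q_q$ with $q\in Y$.
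\end{lemma}

\begin{proof}
Consider the points $c$ with $r=\norm{c-z}>H/2$ for which $Q(c,2r)$ contains no point of $Y$. They have area at least $A_{\rm out}$. The diagonals through $z$ cut the plane into four open cones. In the east cone, send $c=z+(r,y)$ to $c'=z+(2r-H/2,y)$, and use the rotated maps in the other cones. This map is injective and doubles areas. Its image $K$ has the stated property with $t=2r-H$. Finally, $\norm{c'-q}\ge r-t/2=H/2$ for all $q\in Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Fix a firm $p$, let $Y$ consist of the other firms, and let $U$ be the complement of $\bigcup_{q\in Y}Q_q$. Up to null sets, $Q_p$ is the disjoint union of $U$ and the sets $Q_p\cap Q_q$. The firm serves all of $U$ and, by the point reflection, half of each $Q_p\cap Q_q$. Its payoff is therefore $\frac12(H^2+|U|)$.

At a new location $z$ it serves at most $A_{\rm in}+A_{\rm out}$, computed with the even rule. Since no three squares overlap, Lemma~\ref{lem:in} and inclusion--exclusion give
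\begin{equation}\label{eq:in}
A_{\rm in}\le H^2-\tfrac12|Q_z\setminus U|=\tfrac12\bigl(H^2+|U\cap Q_z|\bigr).
\end{equation}
Lemma~\ref{lem:out} gives $A_{\rm out}\le\frac12|U\setminus Q_z|$. The sum is at most $\frac12(H^2+|U|)$.
\end{proof}

\section{Toroidal Grids}\label{sec:tori}

We now return to the diffusion game and prove the main result.

\begin{theorem}\label{thm:tori}
For every $\tau>0$ there is a constant $C$ such that the following holds. If a toroidal grid has $N$ vertices and shortest period $m$, and if
\[
CN/m^2\le k\le N/C,
\]
then it has a Nash equilibrium for $k$ players in which every payoff lies between $(1-\tau)N/k$ and $(1+\tau)N/k$.
\end{theorem}

The equilibrium is a small distortion of a scaled copy of the \emph{model lattice}
\[
\Lambda=\Z(3,1)+\Z(-1,3)=\{(x,y)\in\Z^2\mid x\equiv 3y \pmod{10}\}.
\]
This lattice has covolume $10$ and is invariant under quarter turns. Two of its points that share a coordinate are at distance at least $10$.

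Place a square of side $4$ around each point of $\Lambda$ (Figure~\ref{fig:model}). The square at the origin overlaps exactly four others, in $[1,2]\times[-1,2]$ and its three rotations. These rectangles tile the frame around $Q(0,2)$. So no three squares overlap, and the area covered per lattice point is $4+12/2=10$. Thus $\Lambda$ satisfies the hypothesis of Theorem~\ref{thm:plane} with $H=4$, and the closed squares around $\Lambda\setminus\{0\}$ cover everything except $Q(0,2)$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=.42]
\fill[gray!30] (-1,-1) rectangle (1,1);
\foreach \x/\y in {3/1,-1/3,-3/-1,1/-3}{
  \draw[gray] (\x-2,\y-2) rectangle (\x+2,\y+2);
  \fill (\x,\y) circle (.16);}
\draw[thick] (-2,-2) rectangle (2,2);
\fill (0,0) circle (.16);
\draw[dashed] (0,0)--(3,1)--(4,-2)--(1,-3)--cycle;
\foreach \x/\y in {4/-2,2/4,-4/2,-2/-4}{\draw[fill=white] (\x,\y) circle (.16);}
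\end{tikzpicture}
\caption{The model lattice near the origin. The origin is linked to the other four black points, and the white points are the opposite corners of its four faces. The east face is dashed. The shaded region is covered only once.}
\label{fig:model}
\end{figure}

We choose a large absolute integer $L\ge100$, then a small $\varepsilon>0$, and then a large $C$. Put
\[
\lambda=\sqrt{\frac{N}{20k}},\qquad \sigma=\varepsilon\lambda,\qquad h=\lfloor4\lambda-3\sigma\rfloor,\qquad \eta=(L+31)\varepsilon .
\]
Then $\eta$ is as small as we wish. By the bounds on $k$, we may assume that $\sigma\ge2$ and that every nonzero period has norm greater than $200\lambda$. Let $e_1,e_2$ be the unit vectors, and let $M_0$ be the linear map with $M_0e_1=\lambda(3,1)$ and $M_0e_2=\lambda(-1,3)$.

A \emph{mesh} is a family $(p_v)_{v\in\Z^2}$ of points of $\LL$. The point $p_v$ is \emph{linked} to $p_{v\pm e_1}$ and $p_{v\pm e_2}$. A link is \emph{even} if its ends have the same parity, and \emph{odd} otherwise. The \emph{face} $F_v$ has the west, north, east, and south corners
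\[
p_v,\qquad p_{v+e_1},\qquad p_{v+e_1-e_2},\qquad p_{v-e_2}.
\]
Its \emph{width} is the $x$-difference of its east and west corners, and its \emph{height} is the $y$-difference of its north and south corners.

\begin{definition}
A mesh is \emph{good} if it has the following three properties.
\begin{enumerate}
\item[(M1)] There is a linear map $M$ with $\norm{(M-M_0)v}\le\sigma\norm{v}$ and $\norm{p_v-Mv}\le\eta\lambda$ for all $v$. The lattice $\Gamma=M^{-1}\Pi$ is a subgroup of $\Z^2$ of index $k$, and $p_{v+\gamma}=p_v+M\gamma$ for $\gamma\in\Gamma$.
\item[(M2)] In every face, either the width or the height is \emph{tight}, that is, equal to $h$ or $h+\frac12$. The other lies between $h+1$ and $h+36\sigma$. If the tight one equals $h$, then all four links of the face are odd.
\item[(M3)] Let $p$ have more than one even link, and let $\xi=\sum_q(x_q-x_p)$, summed over the four points linked to $p$. Then either its even links are exactly the two leading east and $\xi\ge L\sigma$, or they are exactly the two leading west and $\xi\le-L\sigma$.
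\end{enumerate}
\end{definition}

Property (M1) will rule out long moves, (M2) short moves that keep the parity, and (M3) short moves that change it.

\begin{proof}[Proof of Theorem~\ref{thm:tori}]
A good mesh exists by Lemma~\ref{lem:mesh}. By (M1), its points form $k$ cosets of $\Pi$, and we place one player on each. By Lemma~\ref{lem:near}, each player receives $(20+O(\eta))\lambda^2=(1+O(\eta))N/k$ and cannot gain by a move of norm at most $\lambda/3$. By Lemma~\ref{lem:far}, any other move yields at most $(20-\frac1{100}+O(\eta))\lambda^2$. This is less than her payoff when $\eta$ is small.
\end{proof}

It remains to prove these three lemmas.

\subsection{Constructing the Mesh}

To get exactly $k$ players, we need an integer matrix of determinant $k$ and of prescribed shape. We use a standard consequence of Weil's bound for Kloosterman sums; see~\cite{Shp}. Let $P$ be a prime not dividing the integer $\kappa$, and let $I,J$ be intervals of at most $P$ integers. Then
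\begin{equation}\label{eq:weil}
\#\{(a,b)\in I\times J\mid ab\equiv\kappa \pmod P\}=\frac{\#I\cdot\#J}{P}+O(P^{2/3}).
\end{equation}

\begin{lemma}\label{lem:matrix}
Let $0<\theta<\frac1{10}$. Let $g_1,g_2\in\R^2$ satisfy $\det(g_1,g_2)=k$ and $|g_1|_2\le|g_2|_2$, where $|g_1|_2$ is sufficiently large in terms of $\theta$. Then there are $\gamma_1,\gamma_2\in\Z^2$ with $\det(\gamma_1,\gamma_2)=k$ and $|\gamma_i-g_i|_2=O(\theta|g_i|_2)$.
\end{lemma}

\begin{proof}
Write $g_i=(A_i,B_i)$. After quarter turns we have $A_1\ge|B_1|$. We seek a prime $a_1\in[A_1,(1+\theta)A_1]$ and integers $b_1,a_2$ with
\[
|b_1-B_1|\le\theta|g_1|_2,\qquad |a_2-A_2|\le\theta|g_2|_2,\qquad b_1a_2\equiv-k\pmod{a_1}.
\]
By the prime number theorem, there are at least three choices for $a_1$. If $\theta|g_2|_2\ge2A_1$, then $a_2$ ranges over all residues, and any $b_1$ not divisible by $a_1$ will do. Otherwise $k\le4A_1^2/\theta<A_1^3$. Then some choice of $a_1$ does not divide $k$, and \eqref{eq:weil}, applied to intervals of $\lfloor\theta A_1\rfloor$ integers, gives a solution.

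Set $b_2=(k+b_1a_2)/a_1$ and $\gamma_i=(a_i,b_i)$. The remaining estimate follows from
\[
a_1(b_2-B_2)=b_1a_2-B_1A_2-(a_1-A_1)B_2=O(\theta|g_1|_2|g_2|_2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mesh}
A good mesh exists.
\end{lemma}

\begin{proof}
\textbf{Step 1: The linear part.}
Take a positively oriented reduced basis $\pi_1,\pi_2$ of $\Pi$. Thus $|\pi_1|_2\le|\pi_2|_2$, and the angle between them lies between $60^\circ$ and $120^\circ$. Since $M_0$ is a similarity, the vectors $g_i=M_0^{-1}\pi_i$ form the same angle. Moreover, $\det(g_1,g_2)=k$ and $|g_1|_2^2\ge m^2k/(2N)\ge C/2$.

Take $\gamma_1,\gamma_2$ from Lemma~\ref{lem:matrix} and define $M$ by $M\gamma_i=\pi_i$. By the bound on the angle, $M-M_0$ has norm $O(\theta\lambda)$. This is at most $\sigma$ if $\theta$ is a small multiple of $\varepsilon$.

A linear form whose values on $\gamma_1$ and $\gamma_2$ lie in $[-1,1]$ has norm $O(C^{-1/2})$. So every linear form is within $O(C^{-1/2})$ of one whose values on $\gamma_1,\gamma_2$ are integers of prescribed parities. We use this twice.

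\medskip\noindent\textbf{Step 2: The parities.}
Assign to $v=(i,j)$ the parity $i+j+\lfloor\ell(v)\rfloor \bmod 2$, where $\ell(i,j)=\alpha i-\beta j$ and
\[
0<(3L+1)\alpha<\beta<\frac1{12L}.
\]
By Step~1, we can choose $\ell$ to be integral on $\Gamma$ and such that adding $\gamma_1$ or $\gamma_2$ changes the assigned parity by that of $\pi_1$ or $\pi_2$, respectively.

A link is even exactly if $\lfloor\ell\rfloor$ differs at its ends. Let $\phi(v)$ be the fractional part of $\ell(v)$. The links from $v$ to $v+e_1$ and $v-e_2$ lead east, and they are even if $\phi(v)\ge1-\alpha$ and $\phi(v)\ge1-\beta$, respectively. The links to $v-e_1$ and $v+e_2$ lead west, and they are even if $\phi(v)<\alpha$ and $\phi(v)<\beta$, respectively. Hence $v$ has more than one even link only if it is an \emph{east kink}, meaning $\phi(v)\ge1-\alpha$, or a \emph{west kink}, meaning $\phi(v)<\alpha$.

Kinks come in pairs, since $v$ is an east kink exactly if $v+e_1$ is a west kink. If $0<\norm{w}\le3L$ and $w\in\Z^2$, then $\alpha\le|\ell(w)|\le\frac12$. So distinct east kinks are more than $3L$ apart.

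At the west, north, south, and east corners of a face, $\ell$ takes the values $\ell(v)$ plus $0$, $\alpha$, $\beta$, and $\alpha+\beta$. There are therefore three kinds of faces.
\begin{itemize}
\item In a \emph{regular} face, $\lfloor\ell\rfloor$ is constant and all links are odd.
\item In a \emph{straight} face, $\lfloor\ell\rfloor$ jumps between the second and third value. Both pairs of opposite corners have different parities.
\item In a \emph{turning} face, the west corner is an east kink or the east corner is a west kink. The west and east corners have different parities.
\end{itemize}

\noindent\textbf{Step 3: Pinning the kinks.}
Start with $p_v=Mv$. For every east kink $v$ and every integer $t$ with $|t|\le L$, move $p_{v+t(1,-1)}$ west by $(L-|t|)\sigma$. For every west kink, move the corresponding points east by the same amounts. The index segments belonging to different kinks are disjoint, so each width changes by at most $\sigma$. A point linked to a kink either stays or moves in the direction opposite to the kink. Hence $\xi\ge4L\sigma$ at east kinks and $\xi\le-4L\sigma$ at west kinks.

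Now round each point to a nearest point of $\LL$ of its assigned parity, breaking ties upwards in each coordinate. All widths and heights are within $2\sigma+1$ of $4\lambda$, so they lie between $h+1$ and $h+6\sigma$.

\medskip\noindent\textbf{Step 4: Tightening the faces.}
Choose a linear form $\mu$ that is integral on $\Gamma$ and has $\mu(1,1),\mu(1,-1)\in[\frac13,\frac23]$. Call $F_v$ \emph{horizontal} if it is turning or if the fractional part of $\mu(v)$ is less than $\frac12$. Call it \emph{vertical} otherwise.

The faces $F_{v+t(1,-1)}$, $t\in\Z$, form a \emph{row}, and the faces $F_{v+t(1,1)}$ form a \emph{column}. Along a row or column, no three consecutive values of $\mu$ lie in the same half of $\R/\Z$. The two turning faces of a pair of kinks lie in different rows, and different pairs are far apart. So a run of horizontal faces in a row has length at most five, and a run of vertical faces in a column has length at most two.

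In each maximal horizontal run of a row, keep the westmost corner fixed. Move the east corners of its faces west by integers, so that all widths in the run become $h$ or $h+\frac12$. No point moves by more than $30\sigma$. In a vertical face the east corner stays fixed, so the width can only grow, and by at most $30\sigma$. Treat the heights of the vertical runs in the columns in the same way, moving points south.

This gives (M2), because the tight dimension of a straight or turning face is not an integer. Rounding and tightening move each point by at most $31\sigma$, so they change $\xi$ by at most $248\sigma$. This gives (M3). Each point has moved by at most $(L+31)\sigma=\eta\lambda$ in total, and every step commutes with $\Gamma$. This gives (M1).
\end{proof}

\subsection{Ties}

Fix a good mesh with point set $X$ and a player with seed $p\in X$. Let $Y=X\setminus(p+\Pi)$ be the seeds of the others. By (M1), in any window of side $100\lambda$, the set $X$ agrees up to $O(\eta\lambda)$ with a translate of $\lambda\Lambda$. This translate may be taken through any point of $X$ in the window. The window contains at most one seed of each player.

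\begin{observation}\label{obs:empty}
\leavevmode
\begin{enumerate}
\item[(a)] Distinct points $q,q'\in X$ with $\norm{q-q'}\le8\lambda$ differ by at least $\lambda/2$ in each coordinate.
\item[(b)] If $Q(c,s)$ contains no point of $Y$, then $s\le(6+O(\eta))\lambda$. Moreover, either $s\le(4+O(\eta))\lambda$, or $Q(c,s-4\lambda)\subseteq Q(p^*,(2+O(\eta))\lambda)$ for some $p^*\in p+\Pi$.
\end{enumerate}
\end{observation}

\begin{proof}
Part (a) is inherited from $\Lambda$. For (b), it suffices to consider $s\le10\lambda$. Compare $Y$ near $c$ with the model, from which at most one point $p^*$ is missing. For some $s'=s-O(\eta\lambda)$, the square $Q(c,s')$ contains none of the remaining model points. If $s'>4\lambda$, then $Q(c,s'-4\lambda)$ avoids their closed squares of side $4\lambda$. So a point $p^*$ is indeed missing, and $Q(c,s'-4\lambda)\subseteq Q(p^*,2\lambda)$.
\end{proof}

A vertex at graph distance $t$ from the nearest seed is neither colored nor removed before time $t$. If the nearest seed is unique, the vertex takes its color at time $t$ \cite[Observation~1]{BFT}. The next lemma handles ties. For part (a) we look for two neighbors with different unique nearest seeds, as Bulteau et al.\ do on hypercubes.

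\begin{lemma}\label{lem:ties}
Consider any set of seeds in $\LL$, and let $c$ be a vertex with at least two nearest seeds, all of different colors.
\begin{enumerate}
\item[(a)] If no two of them share a coordinate, then $c$ is never colored.
\item[(b)] If there are exactly two, $z$ and $q$, and they share a coordinate, then $c$ takes the color of $z$ only if $|c-z|_2<|c-q|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t$ be the graph distance from $c$ to the seeds. A \emph{predecessor} of $c$ is a neighbor at distance $t-1$ from the seeds. Its nearest seeds are among those of $c$, and the predecessors decide what happens to $c$ at time $t$.

(a) The nearest seeds lie on the boundary of the square $S$ with center $c$ and side $t$. They differ from its corners by integer vectors, and each closed side carries at most one of them. The neighbors of $c$ are the centers of the four closed subsquares of side $t-1$ in the corners of $S$. View these subsquares as the vertices of a $4$-cycle. A seed at a corner of $S$ lies in exactly one subsquare and is alone there. Any other seed lies in two consecutive subsquares, and so occupies an edge of the cycle.

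Unless all four edges are occupied, the occupied edges form paths. Then there are two different seeds that are each alone in some subsquare. Two neighbors of $c$ thus have different colors at time $t-1$, and $c$ is removed. If all four edges are occupied, then every neighbor of $c$ has exactly two nearest seeds. All of these neighbors are removed by the previous case, so $c$ is never colored.

(b) Say $x_z=x_q$ and $y_z<y_q$, and let $y_0=(y_z+y_q)/2\in\frac12\Z$. We prove the following by induction on $t$, for all vertices $c$ whose nearest seeds lie in $\{z,q\}$. At time $t$, the vertex $c$ takes the color of $q$ if $y_c>y_0$, takes the color of $z$ if $y_c<y_0$, and is removed if $y_c=y_0$. This is clear for $t=0$.

Let $t\ge1$ and $y_c\ge y_0$. Then $q$ is a nearest seed, so some neighbor $c'$ has distance $t-1$ from $q$. If $y_{c'}\le y_0$, then $y_c=y_{c'}+\frac12\le y_q$, and the neighbor $c'+(0,1)$ is no farther from $q$ than $c'$ is. In either case $c$ has a predecessor above $y_0$, which has the color of $q$. Symmetrically, if $y_c\le y_0$, then some predecessor has the color of $z$. Finally, if $y_c\ne y_0$, then no neighbor lies strictly on the other side of $y_0$. This completes the induction.
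\end{proof}

\subsection{Short Moves}

Let $u(z)$ be the payoff of our player after she moves from $p$ to $z\in\LL$. For $\norm{z-p}\le\lambda/3$ we compute it exactly. For each of the four points $q$ linked to $p$, put
\[
a_q=\lceil|x_q-x_z|\rceil,\qquad b_q=\lceil|y_q-y_z|\rceil .
\]
The rounding adds $\frac12$ if $q$ and $z$ have different parities, and nothing otherwise.

The point $p$ is a corner of four faces, one in each compass direction $d$. If the face to its east has north, south, and east corners $q,q',q''$, put
\[
B_\east=b_q+b_{q'}-2,\qquad D_\east=\lceil x_{q''}-x_z\rceil .
\]
Define $B_d$ and $D_d$ for the other directions by rotation, so that $a$ replaces $b$ for north and south. Let $R_d=\min\{B_d,D_d-1\}$, and let $T(t)=t(t+1)/2$ for all $t\in\Z$.

\begin{lemma}\label{lem:formula}
If $\norm{z-p}\le\lambda/3$, then
\begin{equation}\label{eq:payoff}
u(z)=2h^2-2h+1-\sum_q(h-a_q)(h-b_q)+\sum_d\bigl(T(B_d-h+1)-T(B_d-R_d)\bigr).
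\end{equation}
\end{lemma}

\begin{proof}
By Observation~\ref{obs:empty}, the nearest seeds of any vertex have different colors and share no coordinate. By Lemma~\ref{lem:ties}(a), $u(z)$ is the number of vertices whose unique nearest seed is $z$. These are the centers of the closed squares that have corners in $z+\Z^2$, have $z$ on the boundary, and avoid $Y$. Without the last condition there is one such square of side $0$, and there are $4s$ of each side $s\ge1$.

Only the eight other corners of the faces at $p$ matter. Indeed, if a square contains a point of $Y$, shrink it towards $z$ as far as this remains true. By Observation~\ref{obs:empty}(b), it then contains a point whose model position relative to $p$ has norm at most $6$. Up to quarter turns, this position is $(3,1)$, $(2,4)$, $(6,2)$, or $(5,5)$. In the last two cases the square also contains the point at model position $(3,1)$.

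Let $r=\lfloor3.5\lambda\rfloor$, so that $a_q,b_q\le r\le R_d$. A square of side $s\le r$ contains at most one of the eight points, and that point is linked to $p$. A linked point $q$ lies in no square of side less than $\max\{a_q,b_q\}$, and in $2s+1-a_q-b_q$ squares of each side $s\ge\max\{a_q,b_q\}$. Summing, the squares of side at most $r$ contribute
\[
\Phi(r)=2r^2+2r+1-\sum_q(r+1-a_q)(r+1-b_q).
\]

Now let $s>r$. Consider a square with $z$ on its west side that extends $t$ upwards and $s-t$ downwards from $z$. Let $q,q',q''$ be as in the definition of $B_\east$. The square avoids $q$ and $q'$ exactly if $t\le b_q-1$ and $s-t\le b_{q'}-1$. This leaves $\max\{B_\east+1-s,0\}$ values of $t$, and none of them puts $z$ at a corner. Of the other six points, such a square can contain only $q''$. Its top is at least $y_z>y_{q''}$, and its bottom is below $y_q-3.5\lambda<y_{q''}$. So it contains $q''$ exactly if $s\ge D_\east$. The other directions are symmetric, and hence
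\[
u(z)=\Phi(r)+\sum_d\sum_{s=r+1}^{R_d}(B_d+1-s)=\Phi(r)+\sum_d\bigl(T(B_d-r)-T(B_d-R_d)\bigr).
\]
As polynomials, $\Phi(s)-\Phi(s-1)=\sum_d(B_d+1-s)$. The last expression therefore does not depend on $r$, and substituting $r=h-1$ gives \eqref{eq:payoff}.
\end{proof}

\begin{lemma}\label{lem:near}
We have $u(p)=(20+O(\eta))\lambda^2$, and $u(z)\le u(p)$ whenever $\norm{z-p}\le\lambda/3$.
\end{lemma}

\begin{proof}
We first show that at $z=p$, in every direction $d$,
\begin{equation}\label{eq:balance}
\min\{B_d,D_d-2\}\le h-1\le\min\{B_d,D_d-1\}.
\end{equation}
Apply (M2) to the face in direction $d$. If its tight dimension is the one between $p$ and the opposite corner, then $D_d\in\{h,h+1\}$ and $B_d\ge h-1$. Otherwise $D_d\ge h+1$, and the tight dimension lies between the two corners linked to $p$. If it equals $h$, both of their distances from $p$ are rounded up. If it equals $h+\frac12$, exactly one is. Either way $B_d=h-1$. This proves \eqref{eq:balance}.

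Let $p'=p+(\frac12,\frac12)$. The values of $B_d$ and $D_d$ at $p'$ differ from those at $p$ by at most $1$. At both points we thus have $R_d=h+O(1)$ and $B_d,D_d=h+O(\sigma)$, so the last sum in \eqref{eq:payoff} is $O(\sigma)$. In particular, $u(p)=(32-4\cdot3+O(\eta))\lambda^2$, as claimed.

The step from $z$ to $z+(1,0)$ lowers $D_\east$ by one, raises $D_\west$ by one, and changes no other $B_d$ or $D_d$. It raises $\sum_q(h-a_q)(h-b_q)$ by $B_\west-B_\east$. Since $B_d-R_d=\max\{B_d-D_d+1,0\}$, formula \eqref{eq:payoff} gives, within its range,
\begin{equation}\label{eq:step}
u\bigl(z+(1,0)\bigr)-u(z)=\min\{B_\east,D_\east-2\}-\min\{B_\west,D_\west-1\}.
\end{equation}
Here the right-hand side is evaluated at $z$. Among the points of one parity, it is independent of $y_z$ and non-increasing in $x_z$. The same holds, rotated, for the other three directions.

\medskip\noindent\textbf{Case 1: $z$ has the parity of $p$.}
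Walk from $p$ to $z$ by unit steps, monotonically in each coordinate. By \eqref{eq:balance} and \eqref{eq:step}, no step raises the payoff.

\medskip\noindent\textbf{Case 2: $z$ has the other parity.}
Walk in the same way from $p'$ to $z$. The second minimum in \eqref{eq:step} is always at least $h-2$, and the first is at most $h$. So each step gains at most $2$. After $O(\sigma)$ steps in direction $d$ we have $D_d\le h$, and further steps in that direction gain nothing. Hence $u(z)\le u(p')+O(\sigma)$.

To compare $p'$ with $p$, put $\omega_q=2h-|x_q-x_p|-|y_q-y_p|$. At $z\in\{p,p'\}$ we have
\[
\sum_q(h-a_q)(h-b_q)=\sum_q(h-|x_q-x_z|)(h-|y_q-y_z|)-\frac12{\sum_q}'\omega_q+O(1),
\]
where the primed sum runs over the $q$ whose parity differs from that of $z$. The derivative of the first sum on the right with respect to $x_z$ is the height of the west face minus that of the east face. This is $O(\sigma)$, and likewise for $y_z$. Altogether, every $z$ in Case~2 satisfies
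\begin{equation}\label{eq:flip}
u(z)-u(p)\le\frac12\Bigl(\sum_{pq\text{ even}}\omega_q-\sum_{pq\text{ odd}}\omega_q\Bigr)+O(\sigma).
\end{equation}

Each $\omega_q$ equals $(4+O(\eta))\lambda$. So the right-hand side is negative if at most one link is even. Otherwise (M3) applies. The $y$-distances then contribute to the bracket in \eqref{eq:flip} a difference of two heights, which is $O(\sigma)$. The $x$-distances contribute $-|\xi|\le-L\sigma$. The hidden constants do not depend on $L$, so the right-hand side is negative for large $L$.
\end{proof}

\subsection{Long Moves}

For the remaining moves we use the lemmas of Section~\ref{sec:plane} and show that their bounds are not attained.

\begin{lemma}\label{lem:far}
If $\norm{z-p^*}>\lambda/3$ for all $p^*\in p+\Pi$, then $u(z)\le(20-\frac1{100}+O(\eta))\lambda^2$.
\end{lemma}

\begin{proof}
We may assume $z\notin Y$, since otherwise $u(z)=0$. Use the mirror rule with $H=4\lambda$, which Observation~\ref{obs:empty}(a) permits.

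Consider a vertex $c$ that takes our player's color. One of its nearest seeds is hers, since otherwise $c$ takes another color or, by Lemma~\ref{lem:ties}(a), none. After translating by a period, this seed is $z$, and $c\in Q(z,7\lambda)$ by Observation~\ref{obs:empty}(b). If at most one nearest seed of $c$ lies in $Y$, then Lemma~\ref{lem:ties} shows that $\max_qf_q(c)=0$. Otherwise $c$ is equidistant from two points of $Y$ that share no coordinate. This confines $c$ to $O(1)$ lines, so there are only $O(\lambda)$ such vertices. The set where $\max_qf_q=0$ lies in $Q(z,7\lambda)$ and is cut out by $O(1)$ lines. Counting its lattice points gives
\[
u(z)\le2(A_{\rm in}+A_{\rm out})+O(\lambda).
\]
The error is $O(\eta\lambda^2)$ because $\eta\lambda\ge\sigma\ge2$.

Now measure lengths in units of $\lambda$, and put the origin at the point of $p+\Pi$ nearest to $z$. Let $U=Q(0,2)$. Replacing the points of $Y$ near $z$ by their model positions changes the bound of Lemma~\ref{lem:in} by $O(\eta)$. As in \eqref{eq:in}, that bound is therefore
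\[
8+\tfrac12|U\cap Q_z|+O(\eta).
\]
By Observation~\ref{obs:empty}(b), every point of the set $K$ from Lemma~\ref{lem:out} is within $O(\eta)$ of the boundary of $Q_z$ or of $U$. So $K$ lies in $U\setminus Q_z$ up to area $O(\eta)$. Together these give $A_{\rm in}+A_{\rm out}\le10+O(\eta)$, and it remains to save $\frac1{200}$.

\medskip\noindent\textbf{Case 1: $\frac13<\norm z\le\frac32$.}
This annulus is covered by the four rotations of $[\frac13,\frac32]\times[-\frac32,\frac13]$. By the symmetry of $\Lambda$, we may assume that $z$ lies in this rectangle. Let $q,q'\in Y$ be the points near $(3,1)$ and $(4,-2)$. Then $y_z$ lies strictly between $y_q$ and $y_{q'}$, and the bounding box of $z,q,q'$ has both sides at most $\frac{11}3+O(\eta)\le3.7$. Lemma~\ref{lem:in} with $\delta=0.3$ saves more than $\frac1{200}$.

\medskip\noindent\textbf{Case 2: $\norm z>\frac32$.}
We may assume $x_z<-\frac32$. Then the patch $(0.9,1)^2$ lies in $U\setminus Q_z$. Suppose that it contains a point of $K$. By Lemma~\ref{lem:out}, this point is the midpoint of a side of a square $Q(c,t)$ with $t\ge0.4$. One end of that side has a coordinate of at least $1.1$. But $Q(c,t)\subseteq Q(0,2+O(\eta))$ by Observation~\ref{obs:empty}(b), a contradiction. So $K$ misses the patch, which has area $\frac1{100}$. This saves $\frac1{200}$ in the bound on $A_{\rm out}$.
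\end{proof}

\section{General Graphs}\label{sec:general}

Bulteau et al.\ \cite[Theorem~5]{BFT} constructed, for every $k\ge3$, a tree on $\lfloor 3k/2\rfloor+2$ vertices without a Nash equilibrium for $k$ players. They asked whether all smaller graphs have one. The answer is yes, and it again comes from a cover, this time by neighborhoods.

\begin{theorem}\label{thm:general}
If $k\ge\lfloor2n/3\rfloor$, then every graph on $n$ vertices has a Nash equilibrium for $k$ players.
\end{theorem}

A vertex set is \emph{totally dominating} if every vertex of the graph has a neighbor in it. Cockayne, Dawes, and Hedetniemi~\cite{CDH} proved that every connected graph on $n\ge3$ vertices has such a set of size at most $2n/3$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
If $k\ge n$, let every vertex be picked by someone. Then every move yields zero.

Let $k<n$. Take a smallest totally dominating set in each component with at least three vertices, and one vertex from each component with two vertices. This uses at most $\lfloor2n/3\rfloor$ vertices. Extend them arbitrarily to a set $S$ of $k$ seeds.

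For $p\in S$, let $P$ be the set of vertices outside $S$ whose only neighbor in $S$ is $p$. The player at $p$ receives at least $1+\#P$. Suppose that she moves to a free vertex $z$. A vertex $w\ne z$ can take her color only if it is not isolated and is neither in nor adjacent to $S\setminus\{p\}$. Hence $w\in P$, or else $w=p$ and $p$ has no neighbor in $S$. If the second possibility does not arise, she receives at most $1+\#P$. It arises only if she is the sole player in a two-vertex component. In that case she has payoff $2$, and she receives $2$ by moving inside the component and $1$ by leaving it.
\end{proof}

Since $n\le\lfloor3k/2\rfloor+1$ implies $\lfloor2n/3\rfloor\le k$, we obtain the exact threshold.

\begin{corollary}
For every $k\ge3$, a smallest graph without a Nash equilibrium for $k$ players has exactly $\lfloor3k/2\rfloor+2$ vertices.
\end{corollary}

\section{Conclusion}

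The second dimension does not by itself prevent equilibria in diffusion games. The $n\times n$ torus has exact equilibria with nearly equal payoffs for every $k$ between $C$ and $n^2/C$.

Our method leaves two ranges open on square tori. The first is $3\le k<C$, where the mesh has too few faces to absorb the corrections. The second runs from $n^2/C$ up to the total domination number, from which point the proof of Theorem~\ref{thm:general} applies. Theorem~\ref{thm:tori} also does not cover thin tori with $k<CN/m^2$. It would be interesting to know whether any of these cases lacks an equilibrium, and what happens on cylinders, which have a boundary but no corners. Finally, Manhattan balls are no longer boxes in dimension three, so products of three or more cycles will need a replacement for Theorem~\ref{thm:plane}.

\end{document}
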